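# Locomotive fleet fueling: a short hardness proof and a corrected completeness claim

Claude

*Autonomous unpublished manuscript*

**Abstract:** Raviv and Kaspi state that the locomotive fleet fueling problem is strongly NP-hard and APX-complete. This note proves strong NP-hardness and APX-hardness using one locomotive, with all costs, capacities and consumptions equal to 0 or 1. The same argument shows that the remaining part of their statement, membership in APX, is false unless P = NP. APX-completeness is then proved under a restriction: for a fixed $r\ge 2$, a trip that burns less than a full tank includes at most $r$ stops.

**Keywords:** Railway application, computational complexity, hitting set

## 1. Introduction

A railway that runs diesel locomotives on fixed itineraries must decide where to hire tanker trucks and where each locomotive should take on fuel. It pays for the trucks, for the fuel, and for the delay caused by each refueling. Optimization models for these decisions were developed by Nourbakhsh and Ouyang [1], Kumar and Bierlaire [2], and Raviv and Kaspi [3].

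Proposition 1 of [3] states that the problem is strongly NP-hard and APX-complete. Its proof, a reduction from vertex cover, is the closest earlier work, and the idea of encoding a cover by the yards that receive trucks is taken from it. The link between station placement and hitting sets is also known, see Funke, Nusser and Storandt [4]. For a different station location model, Willamowski, Ganz and Mühmer [5] exclude constant approximation ratios unless P = NP.

The reduction in [3] is already short. It builds one locomotive per edge, sizes each truck to the traffic at its yard, asserts that optimal plans refuel each locomotive once, and observes that the fuel and delay costs are then constant. For APX-hardness, the effect of this constant on approximation ratios must also be controlled, a step that [3] leaves out. The proof below needs none of these steps. It uses one locomotive and one observation, valid for every feasible plan, and the cost of a plan is exactly its number of trucks.

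The statement in [3] cannot be proved as printed without proving P = NP. Completeness includes membership in APX, for which [3] gives no argument, and the proof below rules out membership unless P = NP. Both hardness claims are therefore proved in full, while the membership claim is corrected.

Section 2 contains the model and the entire hardness proof. Section 3 recovers APX-completeness for a class of instances that includes those of the reduction in [3]. Section 4 extends the hardness results to cyclic schedules and to strictly positive data.

## 2. Notation and mathematical formulation

The model and its notation are those of [3].

**Indices**

Locomotives are indexed by $i$, the stops of locomotive $i$ by $j=1,\dots,N_i$, yards by $k$, and days by $d$.

**Parameters**

| Symbol | Meaning |
|---|---|
| $yard(i,j),\ day(i,j)$ | Place and date of a stop |
| $FC_{i,j}$ | Fuel burned on the leg from stop $j$ to stop $j+1$ |
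| $LT_i,\ v_{i,1}$ | Tank capacity and initial fuel of locomotive $i$ |
| $TT_k,\ CC_k$ | Daily capacity and contracting cost of one truck at yard $k$ |
| $P_k$ | Price of a gallon at yard $k$ |
| $D_{i,j}$ | Delay charge for refueling at a stop |

**Decision variables**

| Symbol | Meaning |
|---|---|
| $y_k$ | Number of trucks at yard $k$ |
| $x_{i,j}$ | Indicator of refueling at a stop |
| $f_{i,j}$ | Fuel bought at a stop |
| $v_{i,j}$ | Fuel on board on arrival, for $j\ge2$ |

The problem is to

$$\text{minimize}\quad \sum_k CC_k\,y_k+\sum_{i,j}\left(D_{i,j}\,x_{i,j}+P_{yard(i,j)}\,f_{i,j}\right)\tag{1}$$

subject to

$$v_{i,j+1}=v_{i,j}+f_{i,j}-FC_{i,j}\qquad\forall i,\ j<N_i\tag{2}$$

$$v_{i,j}+f_{i,j}\le LT_i\qquad\forall i,j\tag{3}$$

$$f_{i,j}\le LT_i\,x_{i,j}\qquad\forall i,j\tag{4}$$

$$\sum_{(i,j):\ yard(i,j)=k,\ day(i,j)=d}f_{i,j}\le TT_k\,y_k\qquad\forall k,d\tag{5}$$

$$y_k\in\mathbb Z_{\ge0},\qquad x_{i,j}\in\{0,1\},\qquad f_{i,j},\,v_{i,j}\ge0.\tag{6}$$

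All data are nonnegative rationals, and capacities are positive. A *plan* is a feasible solution. Only instances that have a plan are considered, namely those with $v_{i,1}\le LT_i$ and $FC_{i,j}\le LT_i$ on every leg. APX is the class of NP optimization problems with a polynomial-time constant-factor approximation. APX-hardness refers to PTAS reductions.

In the *minimum hitting set* problem, nonempty subsets $S_1,\dots,S_m$ of a finite set $V$ are given, and a smallest $H\subseteq V$ meeting all of them is sought. Two standard facts are used.

- **(A)** The case in which every set has two elements, minimum vertex cover, is NP-hard [6] and APX-hard [7, 8].
- **(B)** Unless P = NP, minimum hitting set has no polynomial-time constant-factor approximation. See [9], where a logarithmic lower bound is proved for the equivalent set cover problem.

Fact (A) is also the starting point of [3]. Fact (B) serves only to refute membership in APX.

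**Proposition 1:** The locomotive fleet fueling problem is strongly NP-hard and APX-hard. Unless P = NP, it is not in APX. These statements hold even for one locomotive with all costs, capacities and consumptions in $\{0,1\}$.

**Proof:** Given $S_1,\dots,S_m\subseteq V$, take $V$ as the set of yards. A single locomotive, making one stop per day, visits the yards of $S_1$, then those of $S_2$, and so on through $S_m$, and ends with an extra stop at any yard. Call the stops that list $S_t$ *block* $t$. The tank holds one gallon and starts empty. Legs inside a block burn nothing, and the leg leaving a block burns one gallon. Each truck has capacity 1 and cost 1. Fuel and delays are free.

Consider any plan. Leaving a block burns a full tank, so the locomotive enters every block empty and must buy fuel within it. By (5), the yards with trucks form a hitting set. Its size is at most $\sum_k y_k$, the cost of the plan.

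Conversely, let $H$ be a hitting set. Put one truck at each yard of $H$, and in each block buy one gallon at one yard of $H$. This is a plan of cost $|H|$.

The two optimal values are thus equal, and a plan within any factor of the optimum yields a hitting set within the same factor. The construction takes polynomial time and all its numbers are polynomially bounded. Hence (A) gives the two hardness claims, and (B) excludes membership in APX unless P = NP. ■

## 3. Strengthening the formulation

The obstruction to membership in APX is that a locomotive may pass many stops on one tank. Define the *reach* of an instance as the largest number of consecutive stops of a locomotive such that the trip from the first to the last burns strictly less than its tank capacity. The instances of Proposition 1 have reach $\max_t|S_t|$. Those of the reduction in [3], where every leg burns half a tank, have reach 2.

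For bounded reach, a constant ratio is obtained by rounding a linear program. The ingredients are known. Bounded storage is expressed by time windows, as in Wolsey's work on lot sizing [10]. Demand is assigned to purchases as in Krarup and Bilde [11], and the rounding follows Hochbaum [12].

**Proposition 2:** On instances of reach at most $r$, a plan costing at most $2r$ times the optimum can be found in polynomial time. For every fixed $r\ge2$, the problem restricted to these instances is strongly NP-hard and APX-complete.

**Proof:** Hardness follows from the proof of Proposition 1 applied to two-element sets. It remains to give the algorithm.

*The linear program.* Let $p_{i,j}=\sum_{l<j}FC_{i,l}$, and call $W_{i,j}=(p_{i,j},\,p_{i,j}+LT_i]$ the *window* of stop $j$. The interval $(v_{i,1},\,p_{i,N_i}]$, possibly empty, represents the fuel that locomotive $i$ must buy. Cut it at the endpoints of the windows of $i$ to obtain a family $C_i$ of at most $2N_i+1$ half-open *pieces*. Each piece is contained in or disjoint from each of these windows. Pieces of different locomotives are regarded as distinct.

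For $c\in C_i$, let $|c|$ be its length and let $J_c=\{j: c\subseteq W_{i,j}\}$. For any point $u\in c$, the set $J_c$ consists of the stops with $u-LT_i\le p_{i,j}<u$. Hence $|J_c|\le r$.

Minimize (1) over nonnegative real $x,y,f,z$, subject to (5) and

$$\sum_{j\in J_c}z_{c,j}=1\qquad\forall i,\ c\in C_i\tag{7}$$

$$z_{c,j}\le x_{i,j},\qquad z_{c,j}\le y_{yard(i,j)}\qquad\forall i,\ c\in C_i,\ j\in J_c\tag{8}$$

$$\sum_{c\in C_i:\ j\in J_c}|c|\,z_{c,j}\le f_{i,j}\qquad\forall i,j.\tag{9}$$

*Its value is a lower bound.* Given a plan, put

$$B_{i,j}=(p_{i,j}+v_{i,j},\ p_{i,j}+v_{i,j}+f_{i,j}].$$

By (3) and (6), $B_{i,j}\subseteq W_{i,j}$. By (2), $B_{i,j}$ ends where $B_{i,j+1}$ begins, so for each $i$ these intervals are disjoint and cover $(v_{i,1},p_{i,N_i}]$. Therefore $z_{c,j}=|c\cap B_{i,j}|/|c|$ satisfies (7) and (9). If $z_{c,j}>0$, then $f_{i,j}>0$, which forces $x_{i,j}=1$ and $y_{yard(i,j)}\ge1$. Thus (8) holds too.

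*Rounding.* Take an optimal solution of the linear program. By (7), each piece $c$ can be assigned to one stop $j\in J_c$ with $z_{c,j}\ge1/r$. Let $f'_{i,j}$ be the total length assigned to stop $j$ of locomotive $i$. Set $x'_{i,j}=1$ at stops that receive a piece and $y'_k=\lceil ry_k\rceil$ at their yards. Set all other entries of $x'$ and $y'$ to zero.

By (8) and (9), $x'\le rx$ and $f'\le rf$. At a yard that is used, (8) gives $ry_k\ge1$, so $y'\le2ry$. The cost therefore grows by a factor of at most $2r$. Constraint (5) holds because $f'\le rf$ and $y'_k\ge ry_k$ at every yard that is used.

Finally, define $v'_{i,j}=v_{i,1}+\sum_{l<j}f'_{i,l}-p_{i,j}$, so that (2) holds. Every piece in $(v_{i,1},p_{i,j}]$ is assigned to a stop before $j$, which gives $v'_{i,j}\ge0$. Every piece assigned to one of the stops $1,\dots,j$ lies in $(v_{i,1},\,p_{i,j}+LT_i]$, which gives $v'_{i,j}+f'_{i,j}\le LT_i$. Together with the definitions of $x'$ and $y'$, these bounds give (3), (4) and (6). ■

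## 4. Extensions

Under a **cyclic schedule**, also considered in [3], the last stop is followed by the first and the initial fuel is a variable. In the construction of Proposition 1, delete the extra stop and let the leg leaving block $m$ lead to block 1. That leg empties the tank, so the locomotive again enters every block empty. Proposition 1 holds with the same proof.

The three complexity conclusions of Proposition 1 also hold for **strictly positive data** when several locomotives are allowed. Following the layout of [3], give each set $S_t$ its own locomotive, which visits the yards of $S_t$ and returns to the first. Each leg burns 2 gallons, the tank holds $2|S_t|$, and the initial fuel is $2|S_t|-1$. The locomotive is thus one gallon short, and can buy that gallon at any yard of $S_t$. Put all stops on different days, and set $TT_k=P_k=D_{i,j}=1$ and $CC_k=2m$.

A hitting set $H$ gives a plan of cost $2m(|H|+1)$. In any plan, the yards with trucks form a hitting set $H$, and the cost is at least $2m(|H|+1)$. Let $\tau\ge1$ be the minimum size of a hitting set. For every $\varepsilon\ge0$, a plan within a factor $1+\varepsilon$ of the optimum yields

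$$|H|\le(1+\varepsilon)(\tau+1)-1\le(1+2\varepsilon)\tau.$$

All numbers are polynomially bounded, so (A) and (B) apply as before.

## References

[1] S.M. Nourbakhsh and Y. Ouyang, Optimal fueling strategies for locomotive fleets in railroad networks, Transportation Research Part B **44** (2010), pp. 1104–1114.

[2] V.P. Kumar and M. Bierlaire, Optimizing fueling decisions for locomotives in railroad networks, Report TRANSP-OR 111006, EPFL, 2011.

[3] T. Raviv and M. Kaspi, The locomotive fleet fueling problem, Operations Research Letters **40** (2012), pp. 39–45.

[4] S. Funke, A. Nusser and S. Storandt, Placement of loading stations for electric vehicles: No detours necessary!, Journal of Artificial Intelligence Research **53** (2015), pp. 633–658.

[5] F.J.L. Willamowski, M. Ganz and E. Mühmer, The multi-stop station location problem, repORt 2020-60, RWTH Aachen University, 2020.

[6] M.R. Garey and D.S. Johnson, Computers and Intractability: A Guide to the Theory of NP-Completeness, Freeman, San Francisco, 1979.

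[7] C.H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, Journal of Computer and System Sciences **43** (1991), pp. 425–440.

[8] P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs, Theoretical Computer Science **237** (2000), pp. 123–134.

[9] I. Dinur and D. Steurer, Analytical approach to parallel repetition, Proceedings of the 46th ACM Symposium on Theory of Computing (2014), pp. 624–633.

[10] L.A. Wolsey, Lot-sizing with production and delivery time windows, Mathematical Programming **107** (2006), pp. 471–489.

[11] J. Krarup and O. Bilde, Plant location, set covering and economic lot size: An O(mn)-algorithm for structured problems, in Numerische Methoden bei Optimierungsaufgaben, Band 3, Birkhäuser, Basel, 1977, pp. 155–180.

[12] D.S. Hochbaum, Approximation algorithms for the set covering and vertex cover problems, SIAM Journal on Computing **11** (1982), pp. 555–556.
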